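# Doubly exponentially many false traps in random many-term landscapes of variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully expressive variational quantum algorithm with a linear objective optimizes $F(U)=\sum_{m=1}^M\omega_m\mathrm{Tr}[U\rho_mU^\dagger O_m]$ over all unitaries of dimension $D$. For $M=1$ there are no false traps (FTs), that is, no non-global local optima. Small examples show that FTs can occur for $M>1$, but their prevalence has remained open. We study it for independent Gaussian (GUE) observables and states that satisfy an explicit mixing condition. A sufficiently large constant number of Haar-random states of rank $D/2$ satisfies this condition with high probability. We prove that for large $D$, with probability at least $1-e^{-cD^2}$, the landscape has at least $e^{cD^2}$ FTs. Each lies a constant fraction of the range of $F$ below the optimum and is enclosed by a barrier whose height is a constant fraction of that range. The count is doubly exponential in the number of qubits and is optimal up to the constant $c$. For Haar-random states that are maximally mixed on subspaces of dimension $k\le D/2$, the effect is governed by distinguishability. Such traps appear when $Mk/D$ exceeds an absolute constant, whereas all local maxima are nearly optimal when $Mk/D$ is small.

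## I. Introduction

Many variational quantum algorithms (VQAs) and quantum control problems ask one unitary to serve several input states at once. With linear post-processing, the objective is

$$F(U)=\sum_{m=1}^{M}\omega_m\,\mathrm{Tr}[U\rho_mU^\dagger O_m],\qquad U\in\mathcal U(D),\tag{1}$$

with states $\rho_m$, observables $O_m$ and real weights $\omega_m$. A local optimizer can be stopped by a *false trap* (FT), a local optimum that is not global.

For $M=1$ there are no FTs on the unitary group [2]. Traps have therefore mostly been attributed to the ansatz. Underparameterized circuits can have many poor local minima [3,4], and overparameterization removes them in the models of Refs. [5,6]. In the general theory of Ref. [6], all inputs share one observable, so the loss is of single-term type.

Ge, Cheng, Zhang and Wu [1] showed that full expressivity does not exclude FTs when $M>1$. They gave low-dimensional examples with commuting data, traced the traps to a loss of distinguishability, and compared the mechanism with frustration in magnets. They left the prevalence of FTs to future work. Neither such examples nor worst-case hardness results [7] tell us whether a typical large instance has even one trap.

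In this work, we answer that question for Gaussian observables. Theorem 1 states that if the states satisfy a mixing condition and $D$ is large, then with overwhelming probability there are $e^{\Theta(D^2)}$ FTs. Their depths and barriers are constant fractions of the range of $F$. The statement concerns individual instances, not an expected count, and the number of terms can be a large constant independent of $D$.

Theorem 2 then links the effect to distinguishability for random states of rank $k$. Deep traps are absent when $Mk\ll D$, where the states can almost be told apart, and abundant when $Mk\gg D$. We also obtain the result for $O(\log D)$ random Pauli observables with Gaussian mixed states.

The closest mathematical results come from spin glasses. Bray and Moore computed mean numbers of metastable states for vector spins by physics methods [8]. Rigorous second-moment arguments are known on the sphere [9,10] and for stable Ising configurations [11], and Sellke deduced extensive barriers from the latter [12]. We follow this general strategy, together with Frieze's device of boosting a small probability by concentration [13]. The new difficulty is that the relative position of two unitaries is a matrix, not a single overlap. Our main technical step, Lemma 2, bounds the second moment sharply without solving the resulting multi-matrix problem.

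Section II fixes definitions. Section III treats an isotropic model, and Sec. IV transfers the result to objectives of the form (1). Sections V and VI discuss consequences and limitations. The longer proofs are in the appendices.

## II. Preliminaries

### A. Deep false traps

Throughout, $n=D^2$ and $\mathrm{tr}=\mathrm{Tr}/D$. Matrices carry the inner product $\langle X,Y\rangle=\mathrm{tr}\,X^\dagger Y$ and its norm $\|\cdot\|$, and all volumes refer to this norm. The operator norm is $\|\cdot\|_\infty$, scalars stand for multiples of $\mathbb I$, and $X^0=X-\mathrm{tr}X$. On unitaries modulo a phase we use the metric

$$d(U,V)=\sqrt{1-|\langle U,V\rangle|^2}.$$

We consider maximization. Our ensembles are symmetric under $F\to-F$ up to an additive constant, so the results also hold for minimization. Write $\Delta F=\max F-\min F$.

**Definition 1.** Local maxima $U_1,\dots,U_N$ form a *family of $c$-deep FTs* if:

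1. $F(U_i)\le\max F-c\,\Delta F$ for all $i$;
2. $d(U_i,U_j)\ge c$ for $i\ne j$;
3. every continuous path from $U_i$ to another $U_j$, or to a global maximum, contains a point where $F\le F(U_i)-c\,\Delta F$.

If an ansatz $\boldsymbol\theta\mapsto U(\boldsymbol\theta)$ is continuous and surjective, every preimage of $U_i$ is an FT with the same depth and at least the same barrier. This covers all ansätze that satisfy the assumptions of Ref. [1].

### B. Random objectives

A *GUE matrix* is a Hermitian matrix with density proportional to $e^{-n\|O\|^2/2}$. A *Ginibre matrix* is a complex matrix with density $(n/\pi)^ne^{-n\|Y\|^2}$.

Let $A_m$ be the traceless parts of $\omega_m\rho_m$, assumed not all zero, rescaled by a common positive factor so that $\sum_m\|A_m\|^2=1$. Up to an additive constant and a positive factor, neither of which affects Definition 1,

$$F(U)=\sum_m\mathrm{tr}[UA_mU^\dagger O_m].\tag{2}$$

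**Definition 2.** The weighted states are *$\delta$-mixing* if, for every unitary $W$,

$$\Big|\sum_m\mathrm{tr}[A_mWA_mW^\dagger]-|\mathrm{tr}\,W|^2\Big|\le\delta .$$

This is a condition of quantum-expander type [14]. For independent GUE observables, it says that the covariance of the Gaussian process (2) is within $\delta/n$ of $|\langle U,V\rangle|^2/n$.

### C. Quoted results

We use the following standard facts.

**(F1) Gaussian processes** [15].

- If $h$ has variance at most $1/n$ and $\Psi$ is 1-Lipschitz in the supremum norm, each tail of $\Psi(h)-\mathbb E\Psi(h)$ at level $t$ is at most $e^{-nt^2/2}$.
- Of two processes with equal means, the one with larger increment variances has the larger expected maximum (Sudakov–Fernique).
- If $N$ centered jointly Gaussian variables are pairwise at $L^2$ distance at least $a$, their expected maximum is at least an absolute constant times $a\sqrt{\log N}$ (Sudakov).

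**(F2) Spectra** [16]. The ordered eigenvalues of a GUE matrix converge uniformly, in probability, to the quantiles of the semicircle law on $[-2,2]$. The same holds for the singular values of a Ginibre matrix and the law $\mu(ds)=\pi^{-1}\sqrt{4-s^2}\,ds$ on $[0,2]$.

**(F3) Volumes** [16]. We have $\mathrm{vol}\,\mathcal U(D)=(2\pi e^{3/2}/n)^{n/2}e^{o(n)}$. For $S>0$ with eigenvalues $s_i$, the polar map $(U,S)\mapsto US$ has Jacobian $\prod_{i,j}(s_i+s_j)/2$.

**(F4) The Gross–Witten integral** [17]. For Haar $U$, the quantity $n^{-1}\log\mathbb E\,e^{2n\lambda\,\mathrm{Re\,tr}\,U}$ tends to $\lambda^2$ for $0\le\lambda\le\frac12$, and to $2\lambda-\frac12\log(2\lambda)-\frac34$ for $\lambda\ge\frac12$. Markov's inequality and phase invariance give, uniformly on compact subsets of $[0,1)$,

$$\Pr(|\mathrm{tr}\,U|\ge q)\le e^{-nR(q)+o(n)},\qquad R(q)=\begin{cases}q^2,&q\le\frac12,\\ \frac14-\frac12\log(2-2q),&q\ge\frac12.\end{cases}\tag{3}$$

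Note that $R(q)\ge q^2$.

## III. False traps of the isotropic landscape

Let $\mathcal G$ be a random Hermitian operator on the $n$-dimensional space of matrices, with density proportional to $e^{-n\mathrm{Tr}\,\mathcal G^2/2}$. Put

$$H(U)=\langle U,\mathcal G(U)\rangle,\qquad T(U)=U^\dagger\mathcal G(U).$$

The covariance of $H$ is exactly $|\langle U,V\rangle|^2/n$. We have $H(U)=\mathrm{tr}\,T(U)$, and $U$ is critical exactly when $T(U)$ is Hermitian. We look for points where $T(U)$ is almost Hermitian and its spectrum is a shifted copy of $\mu$.

### A. Candidates for traps

The law $\mu$ has mean $\bar s=8/(3\pi)$ and variance $\sigma^2=1-\bar s^2$. For $u\ge0$ define

$$J(u)=\iint\log\Big(u+\frac{s+t}{2}\Big)\mu(ds)\mu(dt),\qquad g(u)=u+\tfrac12J'(u),$$

$$\gamma_-=\min_{u\ge0}g(u),\qquad\gamma_+=\inf_{u>0}\frac1u\int_0^ug(t)\,dt .$$

The function $g$ is finite, positive and strictly convex, and it tends to infinity. Because $\mu$ has positive density at zero, $g'(0^+)=-\infty$. Its minimum is therefore attained at a unique $u_*>0$. The running average of $g$ extends continuously to $[0,\infty)$, exceeds $\gamma_-$ everywhere and tends to infinity. Hence

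$$\gamma_-<\gamma_+ .$$

This open window drives the proof. Shifts above $\gamma_-$ produce barriers, and shifts below $\gamma_+$ have a controlled second moment.

Fix $\gamma\in(\gamma_-,\gamma_+)$ and put $E=\bar s+\gamma$. By the definition of $\gamma_+$,

$$J(u)-J(0)+u^2-2\gamma u\ \ge\ 2(\gamma_+-\gamma)u\qquad(u\ge0).\tag{4}$$

Let $\mathcal S_\epsilon$ be the set of Hermitian matrices whose $j$-th smallest eigenvalue is within $\epsilon$ of the $j/D$-quantile of $\mu$, for every $j$. Let $\mathcal K_\epsilon$ be the set of Hermitian $K$ with $\|K\|_\infty\le\epsilon$.

**Definition 3.** A unitary $U$ is a *candidate* if $T(U)\in\gamma+\mathcal S_\epsilon+i\mathcal K_\epsilon$.

The probability $p$ of being a candidate does not depend on $U$. For large $D$, every candidate satisfies $|H(U)-E|\le2\epsilon$.

### B. Barriers and pair correlations

**Lemma 1.** There is $r_0>0$ with the following property. Fix $0<r\le r_0$ and then a sufficiently small $\epsilon$. Conditionally on a given $U$ being a candidate, with probability tending to one,

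$$\max_{d(U,V)=r}H(V)\le E-b,\qquad b:=\tfrac12(\gamma-\gamma_-)r^2.\tag{5}$$

**Lemma 2.** There is $c_1\in(0,1)$, depending only on $\gamma$, with the following property. Fix $\tau>0$ and then a sufficiently small $\epsilon$. For large $D$ and independent Haar unitaries $U,V$,

$$\Pr(U,V\text{ are candidates})\le e^{\tau n}p^2,$$

$$\Pr\big(U,V\text{ are candidates and }|\langle U,V\rangle|\ge\tfrac12\big)\le e^{-c_1n}p^2 .$$

The proofs are in Appendices B and C. To record the outcome, define the *score* of a point $U$ for a function $h$:

$$\psi(h,U)=\min\Big\{h(U)-E,\ \ E+6r-\max_{d(U,V)\le r}h(V),\ \ E-b-\max_{d(U,V)=r}h(V)\Big\}.$$

The score is 1-Lipschitz in $h$ for the supremum norm.

**Proposition 1.** Fix $0<r\le r_0$ and $0<\tau<c_1/4$. For large $D$, with probability at least $e^{-2\tau n}$, there are at least $e^{c_1n/5}$ unitaries $U_i$ such that $\psi(H,U_i)\ge-\tau$ and $|\langle U_i,U_j\rangle|<\frac12$ for $i\ne j$.

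*Proof.* Choose $\epsilon\le\tau/2$ small enough for both lemmas. Let $\mathcal Z$ be the Haar measure of the set of candidates that satisfy (5). Then $\mathbb E\mathcal Z\ge p/2$ and $\mathbb E\mathcal Z^2\le e^{\tau n}p^2$. By the Paley–Zygmund inequality, $\mathcal Z\ge p/4$ with probability at least $e^{-\tau n}/16$.

By Markov's inequality, the candidate pairs with overlap at least $\frac12$ have measure at most $e^{-c_1n/2}p^2$, except with probability $e^{-c_1n/2}$. The operator norm of $\mathcal G$ is at most $3$, except with probability $2e^{-n/2}$. All three events therefore hold together with probability at least $e^{-2\tau n}$.

On their intersection, sample $N=\lceil e^{c_1n/5}\rceil$ points independently and uniformly from the set measured by $\mathcal Z$. The chance that some pair has overlap at least $\frac12$ is at most $16N^2e^{-c_1n/2}<1$. Finally, the norm bound gives $|H(U)-H(V)|\le6\,d(U,V)$, so each sampled point has score at least $-\tau$. ∎

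## IV. Landscapes of multi-term objectives

### A. Prevalence of false traps

**Theorem 1.** There are absolute constants $\delta_0,c>0$ and $D_0$ such that the following holds for all $D\ge D_0$ and all $M$. Suppose that the weighted states are $\delta_0$-mixing and that $O_1,\dots,O_M$ are independent GUE matrices. Then, with probability at least $1-e^{-cD^2}$, the objective (1) has a family of at least $e^{cD^2}$ $c$-deep FTs.

Conversely, no nonconstant objective (1) has such a family with more than $9^{D^2}$ members.

Positivity of the $\rho_m$ is not used. We need one comparison result, proved in Appendix D by the interpolation method of Refs. [18].

**Lemma 3.** Let $F$ be as in (2), with independent GUE observables. Then $\mathbb E\max|F|$ is bounded by an absolute constant. Moreover, for every $\eta>0$ there is $\delta>0$, depending only on $\eta$, such that $\delta$-mixing implies

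$$|\mathbb E\Psi(F)-\mathbb E\Psi(H)|\le\eta .$$

Here $\Psi(h)$ is either $\max h$ or $\max_{U\in\mathcal A}\psi(h,U)$, for any nonempty compact $\mathcal A\subset\mathcal U(D)$.

*Proof of Theorem 1.* Use the normalization (2). Fix $\gamma<\gamma'$ in $(\gamma_-,\gamma_+)$ and put $w=\gamma'-\gamma$. The symbols $E,b,r_0,c_1,\psi$ refer to $\gamma$.

*Step 1: the optimum.* Apply Proposition 1 at $\gamma'$. For every small $\tau$, we get $\max H\ge E+w-\tau$ with probability at least $e^{-2\tau n}$. Concentration then forces $\mathbb E\max H\ge E+w-o(1)$. For small $\delta_0$, Lemma 3 and concentration give

$$\max F\ge E+w/2,\qquad\Delta F\le C,\tag{6}$$

except with probability exponentially small in $n$.

*Step 2: a random probe.* Let $Y$ be an independent Ginibre matrix. The points of Proposition 1 satisfy $\|U_i-U_j\|\ge1$. By Sudakov's inequality and concentration, there is $\kappa>0$ such that $\max_i|\langle Y,U_i\rangle|\ge\kappa$ with probability at least $\frac34$. This $\kappa$ depends only on $c_1$, and not on $r$ or $\tau$.

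Fix $r\le\min\{r_0,\kappa/32,w/30\}$ so small that $b\le r$. Then fix $\tau<c_1/4$ with $\tau+3\sqrt\tau\le b/12$. Define

$$\Psi_Y(h)=\max\{\psi(h,U):|\langle Y,U\rangle|\ge\kappa\},$$

with value $-\infty$ if the set is empty.

Conditionally on the event of Proposition 1, we have $\Psi_Y(H)\ge-\tau$ with probability at least $\frac34$. Hence there is a set $\mathcal Y$ of probability at least $\frac12$ such that

$$\Pr\nolimits_H\big(\Psi_Y(H)\ge-\tau\big)\ge\tfrac12e^{-2\tau n}\qquad\text{for all }Y\in\mathcal Y .$$

*Step 3: boosting and transfer.* For $Y\in\mathcal Y$, concentration gives $\mathbb E\Psi_Y(H)\ge-\tau-3\sqrt\tau\ge-b/12$. For small $\delta_0$, Lemma 3 gives $\mathbb E\Psi_Y(F)\ge-b/6$. So $\Psi_Y(F)\ge-b/4$, except with probability $e^{-nb^2/288}$.

Put $\mathcal B=\{U:\psi(F,U)\ge-b/4\}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-nb^2/288}$ over $F$,

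$$\Pr\nolimits_Y\Big(\max_{U\in\mathcal B}|\langle Y,U\rangle|\ge\kappa\Big)\ge\tfrac14 .\tag{7}$$

*Step 4: counting.* Let $V_1,\dots,V_N$ be a maximal $\kappa/8$-separated subset of $\mathcal B$ for the metric $d$. Up to a phase, every $U\in\mathcal B$ is within $\kappa/4$ of some $V_i$ in the norm $\|\cdot\|$.

With probability tending to one, $\|Y\|\le2$. In that case the event in (7) implies $|\langle Y,V_i\rangle|\ge\kappa/2$ for some $i$. For each $i$ this has probability $e^{-n\kappa^2/4}$. Therefore $N\ge\frac15e^{n\kappa^2/4}$.

*Step 5: the traps.* Let $U_i$ maximize $F$ on the closed ball of radius $r$ around $V_i$. Since $V_i\in\mathcal B$,

$$E-b/4\le F(U_i)\le E+7r\le E+w/4,$$

while $F\le E-3b/4$ at distance exactly $r$ from $V_i$. Thus $U_i$ lies in the open ball and is a local maximum. By (6) it is at least $w/4$ below the optimum.

The balls are at mutual distance at least $\kappa/16$ and contain no global maximum. A path from $U_i$ that leaves its ball must drop by at least $b/2$. Since $\Delta F\le C$, the first assertion follows.

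*The converse.* The critical set is defined in $\mathbb R^{2n}$ by the quadratic equations $U^\dagger U=\mathbb I$ and $\sum_m\omega_m[U\rho_mU^\dagger,O_m]=0$. By Milnor's bound [19], a set defined by quadratic equations in $\mathbb R^{2n}$ has at most $2\cdot3^{2n-1}$ components. Each component is path connected and $F$ is constant on it, so it contains at most one member of the family. ∎

As an example, let the $A_m$ be proportional to an orthonormal basis of the traceless Hermitian matrices. This family is $(n-1)^{-1}$-mixing. The corresponding $F$ is a standard Gaussian vector in the space of all objectives (1) modulo constants. So the conclusion of Theorem 1 holds on all but an $e^{-cD^2}$ fraction of the unit sphere of that space.

### B. Distinguishability and deep traps

Take $\omega_m=1/M$. Let $\rho_m$ be maximally mixed on a Haar-random subspace of dimension $k$, where $1\le k\le D/2$. Let $O_m$ be GUE, with all these matrices independent. Define the *load* $\alpha=Mk/D$.

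The load measures distinguishability. Since $\rho_m\le\mathbb I/k$, no measurement identifies $m$ with probability above $1/\alpha$. For $\alpha\le\frac12$, Appendix E gives a measurement that succeeds with probability at least $1-\alpha-o(1)$.

**Theorem 2.** In this ensemble there are absolute constants $\alpha_0,c,C>0$ such that the following holds.

(a) If $\alpha\ge\alpha_0$ and $D$ is large, then with probability at least $1-2e^{-cD^2}$ there is a family of at least $e^{cD^2}$ $c$-deep FTs.

(b) If $\alpha\le\frac12$, then with probability tending to one as $D\to\infty$, every local maximum $U$ of (1) satisfies

$$2-C\alpha^{2/3}-o(1)\le F(U)\le\max F\le2+o(1).$$

The proof is in Appendix E. For $k=D/2$, part (a) applies to every $M\ge2\alpha_0$. For pure states it applies to $M\ge\alpha_0D$. By the sign symmetry, part (b) gives $\Delta F\to4$ as $\alpha\to0$ and $D\to\infty$, so the relative depth of every trap then tends to zero.

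### C. Pauli observables

The map $U\mapsto U^\dagger$ exchanges the roles of states and observables, so the Gaussian randomness may be placed in the states instead.

**Corollary 1.** Let $D$ be a large power of two and $M\ge C\log D$, with $C$ a sufficiently large absolute constant. Take equal positive weights and independent uniformly random nonidentity Pauli strings $O_m$. Let $\rho_m=(\mathbb I+tG_m^0)/D$, where the $G_m$ are independent GUE matrices and $t>0$ is any common factor for which these are states. Then the family of traps in Theorem 1 exists with probability at least $1-2/D$.

*Proof.* Expand a unitary in Pauli strings as $W=\sum_Qw_QQ$. Then $\mathrm{tr}[O_mWO_mW^\dagger]=\sum_Q\pm|w_Q|^2$, where the sign records whether $O_m$ commutes with $Q$. For $Q\ne\mathbb I$, the signs are independent in $m$ and have mean $-1/(n-1)$. By Hoeffding's inequality and a union bound over $Q$, the $O_m$ are $\delta_0$-mixing with probability at least $1-1/D$. Apply Theorem 1 to $F(U^\dagger)$. ∎

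## V. Discussions

Random perturbation of the gradient is a common remedy for FTs. The barriers above limit what it can guarantee.

**Corollary 2.** Suppose that (1) has a family of two $c$-deep FTs, and normalize $\Delta F=1$. Consider Langevin dynamics with stationary law $\pi\propto e^{\beta nF}dU$ and Dirichlet form $\int\|\nabla f\|^2d\pi$. Its spectral gap is at most $e^{(C-c\beta/3)n}$, where $C$ depends only on $c$.

*Proof.* For $i=1,2$, let $\Omega_i$ be the component of $\{F>F(U_i)-c\}$ containing $U_i$. These sets are disjoint by Definition 1. Put $f_i=\min\{F-F(U_i)+c,\,c/3\}$ on $\Omega_i$, and $f_i=0$ elsewhere.

For Hermitian $A$, the function $t\mapsto F(Ue^{itA})$ has frequencies at most $2\|A\|_\infty$. By Bernstein's inequality its derivative is at most $\|A\|_\infty$ in absolute value. So $\|\nabla f_i\|\le\sqrt D$, and $F\ge F(U_i)-c/3$ on an operator-norm ball around $U_i$ of Haar measure $e^{-O(n)}$.

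The gradient of $f_i$ is supported where $F\le F(U_i)-2c/3$. Both Rayleigh quotients therefore obey the stated bound, and the min–max principle finishes the proof. ∎

For a large constant $\beta$, the relaxation time on the landscapes of Theorem 1 is thus doubly exponential in the number of qubits.

Reference [1] suggests that FTs matter mainly in low and intermediate dimension. In the ensembles studied here, their number grows as fast as possible with $D$, and their relative depth and barrier do not shrink. Theorem 2 supports the design principle proposed there. At fixed $M$ and $k$, the ensemble in a sufficiently large Hilbert space has nearly distinguishable states and no deep traps.

Our results have three limitations. First, the constants are not optimized and the proof gives a large $\alpha_0$, so small term numbers such as $M=2$ are not covered. Second, either the states or the observables must be Gaussian. Third, we do not prove that gradient ascent from a random start ends in one of these traps. In spin glasses, strongly stable local optima can themselves be hard to find [20].

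## VI. Conclusion

For mixing states and Gaussian observables in large dimension, the multi-term landscape on the full unitary group typically has $e^{\Theta(D^2)}$ deep FTs. A sufficiently large constant number of terms can produce them, and no continuous surjective ansatz removes them. For Haar-random states of equal rank, deep traps appear when the total rank greatly exceeds $D$ and are absent when it is much smaller. The smallest number of terms for which this behavior is typical remains open.

## Appendix A: Volume estimates

We write $a\lesssim a'$ if $a\le a'\exp[n\eta(\epsilon)+o(n)]$, where $\eta(\epsilon)\to0$ as $\epsilon\to0$. The $o(n)$ term may depend on $\epsilon$. We write $a\approx a'$ if both inequalities hold. The estimates below are uniform when $u$ and $1/v$ are bounded in terms of $\epsilon$.

**Lemma 4.** Let $V$ be Haar distributed, and let $S$ be independent and uniform on $\mathcal S_{2\epsilon}$.

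(a) $\mathrm{vol}\,\mathcal U(D)\cdot\mathrm{vol}\,\mathcal S_\epsilon\approx(\pi e/n)^ne^{-nJ(0)}$.

(b) For $u\ge\sqrt\epsilon$ and $K\in\mathcal K_{2\epsilon}$, the matrix $V(S+u+iK)$ has density $\lesssim(n/\pi e)^ne^{n[J(0)-J(u)]}$.

(c) For $0<v\le1$ and traceless Hermitian $X$ with $\|X\|$ bounded independently of $\epsilon$,

$$\mathbb E\,e^{-n\|S^0-X\|^2/v}\lesssim e^{n\chi(v)},\qquad\chi(v)=\min\Big\{\frac{-\sigma^2}{\max(v,2^{-1/3})},\ \tfrac12\log(2v)-\tfrac14+J(0)\Big\}.$$

*Proof.* (a) By (F2), the positive polar factor of a Ginibre matrix lies in $\mathcal S_\epsilon$ with probability tending to one. On that event the Ginibre density is $\approx(n/\pi e)^n$, and the Jacobian in (F3) is at most $e^{nJ(\epsilon)+o(n)}$. This gives the lower bound.

For the upper bound, consider $(V,S)\mapsto V(S+\sqrt\epsilon)$. This map is injective and has Jacobian $\gtrsim e^{nJ(0)}$. Its image lies in a ball of radius $1+2\sqrt\epsilon$ in $\mathbb R^{2n}$, whose volume is $\approx(\pi e/n)^n$.

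(b) For $K=0$ this follows from (a), because the Jacobian is at least $e^{nJ(u-2\epsilon)-o(n)}$. For unitaries $V,V'$ and matrices $P,P'\ge\sqrt\epsilon/2$, put $W=V^\dagger V'$. Then

$$\mathrm{Re}\langle V-V',VP-V'P'\rangle=\mathrm{tr}\Big[\Big(\mathbb I-\frac{W+W^\dagger}{2}\Big)(P+P')\Big]\ge\frac{\sqrt\epsilon}{2}\|V-V'\|^2 .$$

So $VP\mapsto V$ is $2/\sqrt\epsilon$-Lipschitz on such matrices. Hence $VP\mapsto VP+iVK$ multiplies distances by at least $1-4\sqrt\epsilon$. It is therefore injective, and it increases densities by at most the factor $(1-4\sqrt\epsilon)^{-2n}$.

(c) By (a) and (F3), $\mathrm{vol}\,\mathcal S_{2\epsilon}\approx(\pi e^{1/2}/2n)^{n/2}e^{-nJ(0)}$. The integral of $e^{-n\|S^0-X\|^2/v}$ over this set is at most $(\pi v/n)^{(n-1)/2}$. This gives the second entry of the minimum.

For the first entry, let $\varrho$ be the semicircle density and $\Theta(x)=\int_x^2\varrho$. The increasing map $f$ that carries $\varrho$ to $\mu$ satisfies $\Theta(f(x))=\Theta(x)/2$, so $f(x)\ge x$. Extend it by constants outside $[-2,2]$.

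The function $\varphi=\Theta^{2/3}$ is concave. Indeed, concavity means $-3\varrho'\Theta\le\varrho^2$. This is trivial where $\varrho'\ge0$. Elsewhere, bounding the concave function $\varrho^2$ by its tangent line gives $\Theta\le\varrho^2/(3|\varrho'|)$. Consequently

$$f'(x)=2^{-2/3}\,\frac{\varphi'(x)}{\varphi'(f(x))}\le2^{-2/3}.$$

The matrix function $O\mapsto f(O)$ has the same Lipschitz constant in Hilbert–Schmidt norm. For GUE $O$ and traceless Hermitian $X'$, the variable $\langle X',f(O)\rangle$ is centered. Gaussian concentration gives

$$\mathbb E\,e^{n\langle X',f(O)\rangle}\le\exp\big(2^{-4/3}n\|X'\|^2/2\big).$$

Both $S$ and $f(O)$ have Haar eigenvectors, and with probability tending to one their ordered spectra differ by at most $3\epsilon$. The same bound therefore holds for $S$ in the sense of $\lesssim$, for bounded $X'$.

Take $X'=2X/v$ with $v\ge2^{-1/3}$, and use $\|S^0\|^2=\sigma^2+O(\epsilon)$. The exponent in (c), divided by $n$, is then at most

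$$-\frac{\sigma^2}{v}+\|X\|^2\Big(\frac{2^{-1/3}}{v^2}-\frac1v\Big)\le-\frac{\sigma^2}{v}.$$

Smaller $v$ follow because the expectation is increasing in $v$. ∎

**Lemma 5.** With $v=1-q^2$, define $\Phi(q)=\sigma^2-\log v+\chi(v)-R(q)$. Then $\Phi\le0$ on $[0,1)$, and $\Phi\le-\phi_0$ on $[\frac12,1)$ for some $\phi_0>0$.

*Proof.* We have $0.279<\sigma^2<0.28$ and $\int s^3\mu(ds)=8\bar s/5$. Apply $\log(1+x)\le x-x^2/2+x^3/3$ with $x=(s+t)/(2\bar s)-1$. This gives

$$J(0)\le\log\bar s-\frac{\sigma^2}{4\bar s^2}+\frac{2\bar s^2-7/5}{12\bar s^2}=-0.256\ldots<-\tfrac14 .$$

There are three ranges of $q$.

- For $q^2\le1-2^{-1/3}$, which forces $q<\frac12$, use $-\log v-q^2\le q^4/(2v)$. It gives
$$\Phi\le\frac{q^2}{v}\Big(\frac{q^2}{2}-\sigma^2\Big)\le0 .$$
- For $1-2^{-1/3}\le q^2\le\frac13$,
$$\Phi\le\log\tfrac32-\tfrac13-(2^{1/3}-1)\sigma^2<0.0722-0.0725 .$$
- For $q^2\ge\frac13$, the second entry of $\chi$ gives
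$$\Phi\le\sigma^2+J(0)+\log2-\tfrac12-\tfrac12\log(1+q)<0.2232-0.2278 .$$

This proves both claims. ∎

## Appendix B: Proof of Lemma 1

By invariance, take $U=\mathbb I$. Condition on $Z=\mathcal G(\mathbb I)=\gamma+S+iK$, with $S\in\mathcal S_\epsilon$ and $K\in\mathcal K_\epsilon$. The compression of $\mathcal G$ to $\mathbb I^\perp$ is independent of $Z$.

Let $d(\mathbb I,V)=r$, and choose the phase of $V$ so that $\mathrm{tr}\,V=q:=\sqrt{1-r^2}$. Then $X=V-q$ is traceless, $\|X\|=r$, and

$$H(V)=q^2H(\mathbb I)+2q\,\mathrm{Re}\langle X,Z\rangle+\langle X,\mathcal G(X)\rangle .$$

Write $V=\mathbb I-B_1+iB_2$ with $B_1,B_2$ Hermitian. Unitarity gives $2B_1=B_1^2+B_2^2\ge B_2^2$, and $\mathrm{tr}B_1=1-q$. Put $P=S+u_*$, which is positive definite for small $\epsilon$. Since $X$ is traceless,

$$\mathrm{Re}\langle X,Z\rangle=\mathrm{Re}\langle X,P\rangle+O(\epsilon)\le(1-q)(\bar s+u_*)-\tfrac12\mathrm{tr}[PB_2^2]+O(\epsilon).$$

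The increments of $\langle X,\mathcal G(X)\rangle$ have variance

$$\frac2n\big(r^4-|\langle X,X'\rangle|^2\big)\le\frac{2r^2}{n}\|X-X'\|^2 .$$

By Sudakov–Fernique, replacing this term by $2r\,\mathrm{Re}\langle X,Y\rangle$, with $Y$ Ginibre, can only increase the expected maximum. Write $Y=Y_1+iY_2$ with $Y_1,Y_2$ Hermitian. Then

$$\mathrm{Re}\langle X,Y\rangle\le2(1-q)\|Y\|_\infty+\mathrm{tr}[B_2Y_2].$$

The first term contributes $O(r^3)$ to the expected maximum.

The quadratic form $\mathrm{tr}[PB^2]$ on Hermitian matrices has eigenvalues $(p_i+p_j)/2$, where $p_i$ are the eigenvalues of $P$. The coordinates of $Y_2$ have variance $1/(2n)$. Completing the square gives, for large $D$,

$$\mathbb E\max_{B}\big\{2r\,\mathrm{tr}[BY_2]-q\,\mathrm{tr}[PB^2]\big\}=\frac{r^2}{2q}J'(u_*)+O(\epsilon).$$

Adding the terms and using $2q(1-q)=r^2+O(r^4)$, we obtain

$$\mathbb E\Big[\max_{d(\mathbb I,V)=r}H(V)\,\Big|\,Z\Big]\le E-r^2\big(\gamma-g(u_*)\big)+O(r^3+\epsilon).$$

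Since $g(u_*)=\gamma_-$, choosing $r$ and then $\epsilon$ small makes the right side at most $E-\frac32b$. Concentration proves (5). ∎

## Appendix C: Proof of Lemma 2

### 1. The one-point probability

Put $\mathcal T=\gamma+\mathcal S_{2\epsilon}+i\mathcal K_{\epsilon+1/D}$. On the hyperplane $\mathrm{Im\,tr}\,Z=0$, the matrix $Z=\mathcal G(\mathbb I)$ has density

$$\sqrt{n/2\pi}\,(n/\pi)^{n-1}\exp\big(-n[\tfrac12(\mathrm{tr}Z)^2+\|Z^0\|^2]\big).$$

Among parallel sections of the symmetric convex body $\mathcal K_\epsilon$, the central one is largest. Its traceless section thus has volume at least $\mathrm{vol}\,\mathcal K_\epsilon/(2\epsilon)$. Lemma 4(a) gives $\mathrm{vol}\,\mathcal S_\epsilon\approx\mathrm{vol}\,\mathcal S_{2\epsilon}$, and scaling gives $\mathrm{vol}\,\mathcal K_\epsilon\approx\mathrm{vol}\,\mathcal K_{\epsilon+1/D}$. Therefore

$$p\gtrsim\mathrm{vol}\,\mathcal T\cdot(n/\pi)^n\,e^{-n(E^2/2+\sigma^2)}.\tag{C1}$$

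A GUE matrix lies in $\mathcal K_3$ with probability at least $\frac12$, so $\mathrm{vol}\,\mathcal K_\epsilon\ge\frac12(\epsilon/3)^n(2\pi/n)^{n/2}$. Hence $p\ge e^{-C(\epsilon)n}$. By (3), there is $v_0=v_0(\epsilon)>0$ such that $\Pr(d(U,V)^2<v_0)\le e^{-n}p$. These pairs contribute at most $e^{-n}p^2$, and we discard them.

### 2. The conditional density

Take $U=\mathbb I$ and condition on a value of $Z=\mathcal G(\mathbb I)$ that makes it a candidate. For a unitary $V$ put

$$a=\mathrm{tr}\,V,\qquad q=|a|,\qquad v=1-q^2\ge v_0,\qquad\hat V=(V-a)/\sqrt v .$$

Every matrix $Q$ can be written uniquely as

$$Q=aZ+\sqrt v\,\big(\langle Z,\hat V\rangle\,\mathbb I+x\hat V+\xi\big)+\xi',\tag{C2}$$

where $x\in\mathbb R$, $\xi\perp\mathbb I,\hat V$, and $\xi'\in\mathbb C\,\mathbb I+i\mathbb R\hat V$.

For $Q=\mathcal G(V)$, Hermiticity of $\mathcal G$ gives $\xi'=0$. The pair $(x,\xi)$ is independent of $Z$, with density $\sqrt{n/2\pi}\,(n/\pi)^{n-2}e^{-n(x^2/2+\|\xi\|^2)}$.

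To obtain a full-dimensional density, add to $\mathcal G(V)$ an independent $\xi'$, uniform in the ball of radius $1/n$ of its three-dimensional space. If $V$ is a candidate, the perturbed matrix lies in $V\mathcal T$. Integrating its density over $V\mathcal T$ and dividing by (C1) gives

$$\frac{\Pr(V\text{ is a candidate},\ v\ge v_0\mid Z)}{p}\lesssim\mathbb E\Big[v^{-n}\exp n\Big(\frac{E^2-x^2}{2}+\sigma^2-\|\xi\|^2\Big)\Big].\tag{C3}$$

On the right, $V$ is Haar, $T$ is uniform on $\mathcal T$, and $(x,\xi,\xi')$ are the coordinates of $Q=VT$. The expectation is restricted to $v\ge v_0$ and $\|\xi'\|\le1/n$. Any further restriction on $q$ can be imposed on both sides.

The variables $x$ and $\xi$ are bounded in terms of $\epsilon$. Divide the range of $(v,x)$ into $O_\epsilon(n^2)$ cells of side $1/n$. On each cell, $v$ and $x$ may be treated as constants at the cost of a bounded factor. We estimate the contribution of a cell in two ways.

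### 3. First estimate, for $x\le E$

For $u\ge\sqrt\epsilon$ put $Y=V(T-\gamma+u)=Q-(\gamma-u)V$. Let $\mathcal L$ be the complex span of $\mathbb I$ and $Z$, which does not depend on $V$. By (C2),

$$Y\equiv\sqrt v\,\big((x-\gamma+u)\hat V+\xi\big)+\xi'\pmod{\mathcal L}.$$

Hence

$$\|\xi\|^2\ge\mathrm{dist}(Y,\mathcal L)^2/v-(x-\gamma+u)^2-o(1).$$

The matrix $Y$ ranges over a set that is bounded in terms of $\epsilon$. The Lebesgue integral of $e^{-n\,\mathrm{dist}(Y,\mathcal L)^2/v}$ over that set is $\lesssim(\pi v/n)^n$, which cancels the factor $v^{-n}$. By Lemma 4(b), the cell contributes

$$\lesssim\exp n\Big[\frac{E^2-x^2}{2}+\sigma^2+(x-\gamma+u)^2-1+J(0)-J(u)\Big].$$

Choose $u=(E-x)/2$. Then $x-\gamma+u=\bar s-u$. Since $\sigma^2+\bar s^2=1$, the bracket equals $2\gamma u-u^2+J(0)-J(u)$. If this $u$ is below $\sqrt\epsilon$, use $\sqrt\epsilon$ instead, which changes the bracket by $O(\sqrt\epsilon)$. By (4), the cell contributes

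$$\lesssim e^{-n(\gamma_+-\gamma)(E-x)}.\tag{C4}$$

### 4. Second estimate, for all $x$

Fix $V$ and the matrix $K$ in $T=\gamma+S+iK$. By (C2), $\sqrt v\,\|\xi\|$ is the distance from $T$ to the affine space $aV^\dagger Z+\mathrm{span}_{\mathbb C}(V^\dagger,\mathbb I)$. This space has real dimension four and does not depend on $S$.

The nearest point has norm bounded independently of $\epsilon$. It therefore lies within $1/n$ of one of $O(n^4)$ fixed matrices. Taking traceless Hermitian parts gives

$$v\|\xi\|^2\ge\min_X\|S^0-X\|^2-o(1),$$

where $X$ runs over $O(n^4)$ bounded traceless Hermitian matrices that do not depend on $S$.

Average over $S$ with Lemma 4(c), and over $V$ with (3). Since $(E^2-x^2)/2\le E(E-x)$, the cell contributes

$$\lesssim e^{n[E(E-x)+\Phi(q)]}.\tag{C5}$$

### 5. Combining the estimates

For $x\le E$, the exponent in (C4) is nonpositive. For $x\ge E$, the exponent in (C5) is nonpositive by Lemma 5. This proves the first inequality of Lemma 2.

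If $q\ge\frac12$, then $\Phi(q)\le-\phi_0$. For every $x$, one of the applicable exponents is then at most

$$-n\,\phi_0\,\frac{\gamma_+-\gamma}{E+\gamma_+-\gamma}.$$

This bound does not depend on $\epsilon$, so the second inequality follows. ∎

## Appendix D: Proof of Lemma 3

Both $F$ and $H$ have the form $B(U,U)$, with

$$B(X,X')=\sum_m\mathrm{tr}[X'A_mX^\dagger O_m]\qquad\text{or}\qquad B(X,X')=\langle X,\mathcal G(X')\rangle .$$

In both cases $\mathbb E|B(X,X')|^2\le1/n$ for contractions $X,X'$. By a volume argument, any set of contractions contains a $\zeta$-net in operator norm with at most $(3/\zeta)^{2n}$ points.

Let $\|B\|_*$ be the supremum of $|B|$ over pairs of contractions. It is at most twice the maximum over pairs from a $\frac14$-net. Hence $\mathbb E\|B\|_*\le C$, which proves the first claim.

In the definition of $\psi$, write $V=UW$. Replace $\mathcal A$, and the ball and sphere over which $W$ ranges, by $\zeta$-nets. This changes $\Psi$ by at most $4\zeta\|B\|_*$. The result has the form $\max_i\min_jy_{ij}$. Each $y_{ij}$ is a constant plus or minus a value of the process, and each index takes at most $e^{Ln}$ values, where $L=3\log(3/\zeta)$. The functional $\max h$ is the case of a single $j$.

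The smooth function

$$f(y)=\frac1\beta\log\sum_i\Big(\sum_je^{-\beta y_{ij}}\Big)^{-1}$$

differs from $\max_i\min_jy_{ij}$ by at most $Ln/\beta$. The absolute values of its second derivatives sum to at most $4\beta$, since each of the two log-sum-exp layers contributes at most $2\beta$.

The two Gaussian arrays have equal means, and their covariances differ entrywise by at most $\delta/n$. Gaussian interpolation therefore bounds the difference of the expectations of $f$ by $2\beta\delta/n$. With $\beta=n\sqrt{L/\delta}$,

$$|\mathbb E\Psi(F)-\mathbb E\Psi(H)|\le8C\zeta+4\sqrt{L\delta}.$$

Choose $\zeta$ small, and then $\delta$. ∎

## Appendix E: Proof of Theorem 2

### 1. Large load

Here $A_m=V_mAV_m^\dagger$ for a fixed traceless $A$ and independent Haar unitaries $V_m$. A direct computation gives

$$\|A\|_\infty^2=\frac{D-k}{Mk}\le\frac1\alpha .$$

The mean of the map $X\mapsto\sum_mA_mXA_m$ commutes with unitary conjugation, fixes $\mathbb I$, and has trace zero as an operator on matrices. It therefore equals $X\mapsto\mathrm{tr}X-X^0/(n-1)$.

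For contractions $X,X'$, consider $\sum_m\mathrm{tr}[A_mX'A_mX^\dagger]$ as a function of the $V_m$. By Cauchy–Schwarz, it is $4/\sqrt\alpha$-Lipschitz for the metric $(\sum_m\|V_m-V_m'\|^2)^{1/2}$. A real $L$-Lipschitz function for this metric deviates from its mean by $t$ with probability at most $2e^{-c'nt^2/L^2}$, where $c'>0$ is absolute [21].

A union bound over pairs from a $\frac14$-net, as in Appendix D, shows that the states are $\big(C/\sqrt\alpha+1/(n-1)\big)$-mixing with probability at least $1-e^{-n}$. Theorem 1 now gives (a).

### 2. Small load

Let $\Pi_m$ project onto the span of the supports of $\rho_1,\dots,\rho_m$, with $\Pi_0=0$, and put $P_m=\Pi_m-\Pi_{m-1}$. These orthogonal projectors discriminate the states with error

$$P_{\rm err}=\frac1M\sum_m\mathrm{Tr}[\rho_m\Pi_{m-1}].$$

Given the earlier states, each summand has mean at most $\alpha$ and variance at most $1/D$. So $P_{\rm err}\le\alpha+o(1)$ with probability tending to one.

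Let $U$ be any local maximum, and absorb it into the states and the projectors. Take a unit vector $|a\rangle$ in the range of $\Pi_M$ and a unit vector $|z\rangle$ in its kernel. The second-order condition along the generator $|a\rangle\langle z|+|z\rangle\langle a|$ reads

$$\sum_m\langle a|\rho_m|a\rangle\langle z|O_m|z\rangle\le\sum_m\mathrm{Re}\,\langle a|\rho_mO_m|a\rangle .$$

Let $\lambda_j$ denote the $j$-th largest eigenvalue. By the min–max principle, for each $l$ there is a unit vector $|z_l\rangle\in\ker\Pi_M$ with $\langle z_l|O_l|z_l\rangle\ge\lambda_{Mk+1}(O_l)$. Use $|z_l\rangle$ for every $|a\rangle$ in an orthonormal basis of the range of $P_l$. Summing over these vectors and over $l$ gives

$$F(U)\ge\frac1M\sum_{l,m}\mathrm{Tr}[P_l\rho_m]\,\langle z_l|O_m|z_l\rangle\ge(1-P_{\rm err})\min_m\lambda_{Mk+1}(O_m)-P_{\rm err}\max_m\|O_m\|_\infty .$$

Each GUE eigenvalue deviates from its mean by $t$ with probability at most $2e^{-Dt^2/2}$. By (F2) and a union bound over $M\le D$ matrices,

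$$\max_m\|O_m\|_\infty\le2+o(1),\qquad\min_m\lambda_{Mk+1}(O_m)\ge2-C\alpha^{2/3}-o(1).$$

Since $\max F\le\max_m\|O_m\|_\infty$, part (b) follows. ∎
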